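# The Power Lost to an Unknown Mean and Variance in Change Point Analysis of Correlation: Gaussian AR(1) Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for a change in autocorrelation can detect alternatives at distance $n^{-1/2}$ even if the mean and the variance vary in time. We determine how much power must be lost in doing so when the errors are Gaussian AR(1). Suppose that the mean and the logarithm of the scale lie in known Hölder balls of orders $a,b>1/4$. In worst-case local power, the best level $\alpha$ test then falls short of the Neyman–Pearson test with known nuisance parameters by an amount of exact order
$$n^{-1}\big(n^{3/(4a+2)}+n^{1/(2b+1)}+n^{3/2-2b}\big).$$
For $b<1/2$ we exclude the case in which the correlations before and after the change are both zero. The first term is lost even if the data have no trend, and it leads to a smaller bandwidth than curve estimation does. For the hypothesis of no relevant change, the bound is attained without knowing the date or the direction of the change. For the classical hypothesis of no change, the attaining test is given both.

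## 1. Introduction

The correlations of a time series may be stable while its level and its volatility drift. Dette, Wu and Zhou (2019) constructed change point tests that allow for this. They remove a smooth mean, divide by an estimated variance, and apply CUSUM statistics to products of residuals. They treat the classical hypothesis of constant correlation and, following Dette and Wied (2016), the hypothesis that the change does not exceed a threshold. Mies (2023) weakened the smoothness assumptions for the classical hypothesis and covered general functions of moments. Heinrichs and Mies (2026) studied self-normalised tests under non-stationarity.

First order limit theory does not show how much power is spent on the nuisance functions, or which bandwidth spends the least. Dette, Wu and Zhou (2019, Remark 5.2) observe that their power is sensitive to the bandwidth, and leave its optimization open. Edgeworth expansions have been used for such questions in other models, for example by Nishiyama and Robinson (2000), Gao and Gijbels (2008) and Cattaneo et al. (2024). These authors analyze particular statistics. Second order bounds over all procedures are known for estimation under squared error; see Hall and Marron (1990), Golubev and Härdle (2000) and Dalalyan, Golubev and Tsybakov (2006). We know of no corresponding bound for change point tests.

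This paper gives such a bound and shows that it is attained. Section 2 introduces the model. It has a smooth mean, a smooth scale and Gaussian AR(1) errors, like several simulation designs of Dette, Wu and Zhou (2019). Let the mean and the logarithm of the scale have Hölder smoothness $a,b>1/4$, and put
$$D_n=n^{3/(4a+2)}+n^{1/(2b+1)}+n^{3/2-2b}.\tag{1.1}$$
Section 3 shows that every test either exceeds its level or loses power by an amount of order at least $D_n/n$. If $b<1/2$, this requires that the two correlations are not both zero. Section 4 constructs a test whose loss is $O(D_n/n)$. This test uses $a$ and $b$. For the classical hypothesis it also uses the date and the direction of the alternative, so there the result describes the power envelope.

The second term of (1.1) is the analogue for tests of the known second order terms in estimation. The first term has a different origin and dominates whenever $a\le b$. It comes from components of the trend that are too small to estimate but large enough to imitate the alternative. For $a=b=2$ the loss has order $n^{-7/10}$, and it is attained with bandwidth $n^{-3/10}$ rather than $n^{-1/5}$. Dette, Wu and Zhou (2019) assume Lipschitz second derivatives, that is, $a=b=3$. The loss then has order $n^{-11/14}$.

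The lower bound carries over to every model that contains ours. We do not prove that it is attained over all piecewise locally stationary processes, and we do not determine constants. All proofs are collected in Section 5.

## 2. Autoregressive errors with time-varying mean and variance

We first fix notation. The norm of $\mathcal L_p$ is $\|\cdot\|_p$, and $\|\cdot\|=\|\cdot\|_2$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the nuisance functions. Inequalities are asserted for all large $n$. We fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$. For $a>0$ and $p=\lceil a\rceil-1$, the Hölder ball $\mathcal H(a,L)$ consists of the functions $f$ on $[0,1]$ with $|f^{(j)}|\le L$ for $0\le j\le p$ and $|f^{(p)}(s)-f^{(p)}(t)|\le L|s-t|^{a-p}$.

We observe
$$Y_i=\mu(t_i)+\sigma(t_i)X_i,\qquad t_i=i/n,\quad i=1,\dots,n.\tag{2.1}$$
Regime 1 consists of the $N_1=\tau$ indices $i\le\tau$, and regime 2 of the remaining $N_2=n-\tau$ indices. With independent standard normal variables $\xi_i$,
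$$X_1=(1-r_1^2)^{-1/2}\xi_1,\qquad X_i=r_jX_{i-1}+\xi_i\quad\text{for } i\ge2\text{ in regime }j.$$
The lag-1 correlation of $Y$ equals $r_1$ before the date $\tau$ and approaches $r_2$ geometrically fast afterwards. If $r_1=r_2$, the correlations at all lags are exactly constant. The parameters satisfy the following conditions.

**(A1)** $r=(r_1,r_2)\in[-\bar r,\bar r]^2$ and $\zeta n\le\tau\le(1-\zeta)n$, where $\bar r\in(0,1)$ and $\zeta\in(0,1/2)$ are fixed.

**(A2)** $\mu\in\mathcal H(a,L)$ and $\log\sigma\in\mathcal H(b,L)$, where $a,b>1/4$ and $L>0$ are fixed.

For a fixed $\delta\ge0$ we test
$$H_0:\ |r_2-r_1|\le\delta\quad\text{versus}\quad H_1:\ |r_2-r_1|>\delta.\tag{2.2}$$
The case $\delta=0$ is the classical hypothesis, and $\delta>0$ is the hypothesis of no relevant change. The *size* of a test is the supremum of its rejection probability over all parameters that satisfy (A1), (A2) and $H_0$.

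To describe local alternatives, define
$$v_j=\frac{1-r_j^2}{N_j},\qquad s(r)=\sqrt{v_1+v_2},\qquad \lambda(r)=\frac{(-v_1,v_2)}{s(r)}.$$

**(A3)** The alternative has $\tau=\lfloor n\theta\rfloor$ and $r=\rho^*:=\rho+d\lambda(\rho)$. Here $\theta\in(\zeta,1-\zeta)$, $d>0$ and $\rho\in(-\bar r,\bar r)^2$ are fixed, and $\rho_2-\rho_1=\delta$.

Thus the change exceeds $\delta$ by $d$ standard errors. The direction $\lambda$ is chosen so that $\rho$ is, to first order, the null point closest to $\rho^*$.

**Definition 2.1.** The *oracle power* $\pi_n$ is the power of the most powerful level $\alpha$ test of $\rho$ against $\rho^*$ when $\tau$, $\mu$ and $\sigma$ are known. The *maximin power* is
$$\Pi_n=\sup_\phi\ \inf_{\mu,\sigma}\ \mathbb E_{\rho^*,\tau,\mu,\sigma}\,\phi(Y).$$
The supremum is over all tests of size at most $\alpha$, including randomized tests, and the infimum is over (A2).

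The oracle power does not depend on $(\mu,\sigma)$, and $\Pi_n\le\pi_n\to\Phi(d-z)$.

## 3. A lower bound for tests for changes in correlation

Bootstrap tests keep their level only approximately. We therefore allow an excess in size as well as a loss of power.

**Theorem 3.1.** *Assume (A1)–(A3). There is $c>0$ such that the following holds for all large $n$, all $\ell\ge0$ and every test $\phi$ of size at most $\alpha+\ell$.*

*(i) If the power of $\phi$ at the alternative (A3) with $\mu\equiv0$, $\sigma\equiv1$ is at least $\pi_n-\ell$, then $\ell\ge c\,n^{3/(4a+2)-1}$.*

*(ii) Suppose that $b\ge1/2$ or $\rho\ne(0,0)$. If the power of $\phi$ at the alternative (A3) is at least $\pi_n-\ell$ for all $(\mu,\sigma)$ in (A2), then $\ell\ge cD_n/n$.*

**Remark 3.1.**

(a) Part (i) concerns a single alternative, with no trend and constant scale. A test that is valid over $\mathcal H(a,L)$ cannot recover this loss by choosing its bandwidth from the data.

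(b) The first exponent has the following heuristic explanation. The alternative changes the variance of each low-frequency coefficient of the data by order $n^{-1/2}$. A random trend in $\mathcal H(a,L)$ can add order $nk^{-2a-1}$ to the variance of each of $k$ such coefficients. It can therefore imitate the alternative on $k\asymp n^{3/(4a+2)}$ coefficients. In curve estimation only about $n^{1/(2a+1)}$ coefficients matter, namely those that can exceed the noise.

(c) The second term of (1.1) arises because the optimal weights $\sigma^{-2}(t_i)$ are unknown. The third arises because rapid fluctuations of the scale attenuate a nonzero correlation.

(d) Discarding $D$ observations changes the normal approximation of the power by order $D/n$. Hence $D_n$ can be read as a deficiency in the sense of Hodges and Lehmann (1970).

## 4. Tests for classical and relevant changes that attain the bound

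If $a>1$ and $b>1/2$, then $D_n/n=o(n^{-1/2})$. A test that attains the bound must then remove all size distortions of order $n^{-1/2}$, uniformly in the nuisance functions. We achieve this with a nearly unbiased estimator of $r$ and one explicit correction. The nuisance functions are fitted on separate blocks, as in the double cross-fitting of Newey and Robins (2018). Mies (2023) uses a related separation in time.

Let $k=k_n$ be an integer, so that $1/k$ plays the role of a bandwidth, and put
$$\epsilon^2=\frac kn+\sqrt n\,k^{-2a}+k^{-2b}+n^{1/2-2b}.\tag{4.1}$$

**(A4)** $\epsilon\le n^{-c}$ for some $c>0$.

This implies that both $k$ and $n/k$ grow at least like a power of $n$. The choice $k=\lceil D_n\rceil$ satisfies (A4) and gives $\epsilon^2\asymp D_n/n$. The correction is
$$g(r)=\langle\nabla\log s(r),\lambda(r)\rangle=\frac1{s(r)^3}\Big(\frac{r_1v_1}{N_1}-\frac{r_2v_2}{N_2}\Big).\tag{4.2}$$
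A *fit* below is a least squares fit of a polynomial in $t$ of degree $\lceil\max(a,b)\rceil-1$.

**Algorithm 4.1.** Fix $K\ge0$ and put $z_n=z+K\epsilon^2$.

[1] If $\delta=0$, put $\hat\tau=\lfloor n\theta\rfloor$. If $\delta>0$, let $\mathcal M(i)$ be the difference between the ordinary lag-1 sample autocorrelations of $Y$ on $(i,i+k]$ and on $(i-k,i]$. In that case let $\hat\tau$ be the first maximizer of $|\mathcal M(i)|$ over $\zeta n\le i\le(1-\zeta)n$.

[2] Split each of the stretches $(4k,\hat\tau-4k]$ and $(\hat\tau+4k,n]$ into $k$ consecutive blocks whose lengths differ by at most one. Within a stretch, the three *helpers* of block $l$ are the blocks $l+2,l+4,l+6$. If $l>k-6$, they are the blocks $l-2,l-4,l-6$.

[3] For each block, let $\hat\mu'$ and $\hat\mu''$ be the fits to $Y$ on its first and second helper. On the third helper, fit $Y$, and let $\hat w$ be the fit to the squared residuals.

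[4] For the $j$th stretch, compute
$$\hat r_j=\frac{\sum_i e_i'e_{i-1}''/\hat w(t_i)}{\sum_i(e_i'e_i''+e_{i-1}'e_{i-1}'')/(2\hat w(t_i))},\qquad e_l'=Y_l-\hat\mu'(t_l),\quad e_l''=Y_l-\hat\mu''(t_l).$$
All fits in the $i$th summands are those belonging to the block of $i$. Truncate $\hat r_j$ at $\pm(1+\bar r)/2$, and set it to zero if it is undefined.

[5] Evaluate $s$ and $g$ with $N_1=\hat\tau$ and $N_2=n-\hat\tau$, and put
$$T(x)=\frac{\hat r_2-\hat r_1-x}{s(\hat r)}+g(\hat r).$$
If $\delta=0$, reject when $T(0)>z_n$. If $\delta>0$, reject when $|\mathcal M(\hat\tau)|>3\delta/4$ and, in addition, $T(\delta)>z_n$ or $T(-\delta)<-z_n$.

We first consider steps [2]–[5] with a nonrandom date. Let $M_j=\sum X_{i-1}\xi_i$, where the sum is over the indices $i\ge2$ of regime $j$.

**Lemma 4.1.** *Assume (A4), and let $\hat\tau$ be nonrandom with $|\hat\tau-\tau|\le k$. Uniformly over such $\hat\tau$ and over (A1) and (A2),*
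$$\mathbb E\hat r_j-r_j=O(\epsilon^2n^{-1/2}),\qquad \|\hat r_j-r_j-v_jM_j\|=O(\epsilon n^{-1/2}).$$

**Theorem 4.1.** *Under the conditions of Lemma 4.1, and with the same uniformity,*
$$\sup_x\big|\mathbb P\big(T(r_2-r_1)\le x\big)-\Phi(x)\big|\le C\epsilon^2.$$

The next result covers the complete algorithm, including step [1].

**Theorem 4.2.** *Assume (A1)–(A4) and fix $K\ge0$. The test of Algorithm 4.1 has size at most $\alpha+C\epsilon^2$. Its power at the alternative (A3) is at least $\pi_n-C\epsilon^2$, uniformly in $(\mu,\sigma)$. There is a constant $K_0$, not depending on $\theta$, $\rho$ or $d$, such that for $K\ge K_0$ the size is at most $\alpha$ for all large $n$.*

Theorems 3.1 and 4.2 together give the main result.

**Corollary 4.1.** *Assume (A1)–(A3), and suppose that $b\ge1/2$ or $\rho\ne(0,0)$. Then*
$$\pi_n-\Pi_n\asymp D_n/n,$$
*and Algorithm 4.1 with $k=\lceil D_n\rceil$ and $K=K_0$ attains this order.*

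**Remark 4.1.** For $\delta>0$ the test does not use $\theta$, $\rho$ or $d$, so one test attains the bound at all these alternatives. If $a\le b$, its bandwidth has order $n^{-3/(4a+2)}$.

## 5. Proofs

### 5.1 Proof of Theorem 3.1

We use the Neyman–Pearson identity in the manner of Bickel, Chibisov and van Zwet (1981), together with priors made of bumps with random signs. Wang et al. (2008) used random means to show how a rough trend limits variance estimation.

Let $P_0$ and $P_1$ be the laws of $X$ for $r=\rho$ and $r=\rho^*$, with $\tau=\lfloor n\theta\rfloor$. Both precision matrices are tridiagonal, with eigenvalues bounded away from zero and infinity. Put $h_j=d\lambda_j(\rho)$, so that $h_1<0<h_2$ and $|h_j|\asymp n^{-1/2}$. The log likelihood ratio is
$$\Lambda(x)=\Lambda_1(x_1)+\sum_{j=1}^2\ \sum_{i\ge2\text{ in regime }j}\big\{h_jx_{i-1}x_i-(h_j\rho_j+h_j^2/2)x_{i-1}^2\big\},\tag{5.1}$$
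where $\Lambda_1$ is quadratic with coefficients $O(n^{-1/2})$. By the martingale central limit theorem, $\Lambda$ is asymptotically $N(-d^2/2,d^2)$ under $P_0$. So the oracle test is $\phi^*=\mathbf 1(\Lambda>c_n)$, with $c_n$ bounded.

Every test $\phi$ based on $X$ satisfies
$$\mathbb E_0\big[|e^\Lambda-e^{c_n}|\,|\phi^*-\phi|\big]=(\pi_n-\mathbb E_1\phi)+e^{c_n}(\mathbb E_0\phi-\alpha).\tag{5.2}$$
Put $m=\min(1,|\Lambda-c_n|)$ and note that $|e^\Lambda-e^{c_n}|\ge c\,m\max(1,e^\Lambda)$. The left side of (5.2) is nonnegative. Hence, if both brackets on the right are at most $\ell$,
$$|\mathbb E_\nu\phi-\mathbb E_\nu\phi^*|\le C\ell,\qquad \mathbb E_\nu[m\,|\phi^*-\phi|]\le C\ell,\qquad\nu=0,1.\tag{5.3}$$

Let $n_*=\lfloor n(1+\theta)/2\rfloor$, and let $\mathcal G$ be generated by $X_1,\dots,X_{n_*}$. Write $\Lambda=\Lambda'+\Lambda''$, where $\Lambda''$ contains the terms of (5.1) with $i>n_*$. All our priors have $\mu(t_i)=0$ and $\sigma(t_i)=1$ for $i\ge n_*$, so they leave $\Lambda''$ unchanged.

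**Lemma 5.1.** *Under $P_\nu$, the variable $\Lambda''$ has a conditional density $f_\nu(\cdot\mid X_{n_*})$ given $\mathcal G$. This density and its derivative are bounded by $C$. For each $R$ there is $c>0$ such that $f_\nu(y\mid x)\ge c$ for $|x|,|y|\le R$ and large $n$.*

*Proof.* Given $X_{n_*}=x$, the variable $\Lambda''$ is a quadratic polynomial in the later innovations. The matrix of its quadratic part does not depend on $x$. It has operator norm $O(n^{-1/2})$ and Frobenius norm at least $c$, so at least $cn$ of its eigenvalues have modulus at least $cn^{-1/2}$.

For a standard normal $\xi$ we have $|\mathbb Ee^{\mathrm it(u\xi^2+u'\xi)}|\le(1+4u^2t^2)^{-1/4}$. The conditional characteristic function is therefore bounded by $(1+ct^2/n)^{-cn}\le C(1+t^2)^{-2}$, and Fourier inversion gives the upper bounds. By the martingale central limit theorem, this characteristic function converges to a nondegenerate normal one, uniformly for bounded $x$. By dominated convergence the densities converge uniformly. ∎

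Draw $(\mu,\sigma)$ from a prior on (A2) of the kind just described, independently of $X\sim P_\nu$, and put $Y=\mu+\sigma X$. Let $1+W$ be the density of the law of $Y$ with respect to $P_\nu$. By the Markov property $W$ is $\mathcal G$-measurable. Put $\Xi=\Lambda(Y)-\Lambda(X)$.

**Lemma 5.2.** *Let $\phi$ satisfy the size and power conditions of Theorem 3.1(i) if $\nu=0$, and those of Theorem 3.1(ii) if $\nu=1$. Suppose that for some positive $\beta=\beta_n\to0$ and some $A\in\mathcal G$,*
$$\mathbb E\big|(-1)^\nu\mathbb E(\Xi\mid\mathcal G)-\beta\big|+\mathbb E\,\Xi^2+\mathbb E_\nu[|W|\mathbf 1_{A^c}]=o(\beta),\qquad \mathbb E_\nu[W^2\mathbf 1_A]\le C\beta.$$
*Then $\ell\ge c\beta$.*

*Proof.* Condition on $\mathcal G$ and $(\mu,\sigma)$. By Lemma 5.1,
$$\mathbb E_\nu[\phi^*W]=\mathbb P(\Lambda+\Xi>c_n)-\mathbb P(\Lambda>c_n)=\mathbb E[\Xi\, f_\nu(c_n-\Lambda'\mid X_{n_*})]+O(\mathbb E\,\Xi^2).$$
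Since $\Lambda'$ and $X_{n_*}$ are tight, this gives $(-1)^\nu\mathbb E_\nu[\phi^*W]\ge c\beta$. The conditions on $\phi$ and (5.3) give $(-1)^\nu\mathbb E_\nu[\phi W]\le C\ell$. Thus
$$c\beta-C\ell\le\mathbb E_\nu[|\phi^*-\phi|\,|W|].$$

Fix $y>0$ and split $A$ according to whether $m\ge y|W|$. Lemma 5.1 gives $P_\nu(m<x\mid\mathcal G)\le Cx$ for all $x>0$. Together with (5.3), this bounds the right side by $C\ell/y+Cy\beta+o(\beta)$. Now take $y$ to be a small constant. ∎

Fix a nonzero smooth function $\psi\ge0$ supported in $[1/3,2/3]$. For $k\to\infty$ with $k=o(n)$, let $\psi_l(t)=\psi(kt-l)$. Here $l$ runs over the integers for which the support lies in a fixed closed subinterval of $(\theta,(1+\theta)/2)$, so there are $\asymp k$ of them. We identify a function with its vector of values at the $t_i$. The supports of different $\psi_l$ contain no neighbouring indices. Let $u_l$ be independent uniform signs, and let $c_0>0$ be a small constant.

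**The mean.** Take $\nu=0$, $k=\lceil n^{3/(4a+2)}\rceil$, $\sigma\equiv1$ and $\mu=\sum_lu_l\mu_l$, where $\mu_l=c_0k^{-a}\psi_l$. Then $\mu\in\mathcal H(a,L)$, and the squared Euclidean norms satisfy $|\mu_l|^2\asymp nk^{-2a-1}\asymp n^{-1/2}$. Since the precision matrix $\Omega$ is tridiagonal,
$$1+\mathbb E_0W^2=\prod_l\cosh(\mu_l^\top\Omega\mu_l)\le e^{Ck/n}.$$

Let $B$ be the symmetric matrix of the quadratic form (5.1). Then $\Xi=\beta+2\mu^\top BX$, where
$$\beta=\sum_l\mu_l^\top B\mu_l=h_2(1-\rho_2+o(1))\sum_l|\mu_l|^2\asymp k/n.$$
The term $2\mu^\top BX$ has conditional mean zero given $X$, and its second moment is $O(kn^{-3/2})$. Lemma 5.2, with $A$ the whole space, proves part (i).

**Rapid fluctuations of the scale.** Let $b<1/2$ and $\rho_j\ne0$. Let $I$ be the set of even indices $i$ for which $t_i$ lies in a fixed closed interval, interior to regime $j$ and to the left of $(1+\theta)/2$. Put $\eta=c_0n^{-b}$, $\mu\equiv0$ and
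$$\log\sigma(t)=\eta\sum_{i\in I}u_i(1-|nt-i|)_+.$$
This function belongs to $\mathcal H(b,L)$. By (5.1),
$$\Xi=h_j\sum_{i\in I}\big\{(e^{\eta u_i}-1)X_i(X_{i-1}+X_{i+1})-(\rho_j+h_j/2)(e^{2\eta u_i}-1)X_i^2\big\}.$$
Under either $P_\nu$, the law of large numbers gives, in $\mathcal L_1$,
$$\mathbb E(\Xi\mid\mathcal G)=-\frac{h_j\rho_j}{1-\rho_j^2}\,\eta^2|I|\,(1+o(1)).$$
Choose $\nu$ so that the leading term equals $(-1)^\nu\beta$ with $\beta>0$. Then $\beta\asymp n^{1/2-2b}$, and $\mathbb E\,\Xi^2=O(\beta^2+\eta^2)=o(\beta)$.

The prior does not change the coordinates outside $I$. Given these, the $X_i$ with $i\in I$ are independent and normal, with variance in $[1/2,1]$ and means $\bar x_i$ satisfying $|\bar x_i|\le|X_{i-1}|+|X_{i+1}|$. Let $A=\{\max_I|\bar x_i|\le\log n\}$. Then $\mathbb E_\nu[|W|\mathbf 1_{A^c}]\le2P_\nu(A^c)=o(\beta)$.

If $p_y$ is the conditional density of $e^yX_i$, then
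$$\tfrac12(p_\eta+p_{-\eta})-p_0=\tfrac12\int_{-\eta}^\eta(\eta-|y|)\,\partial_y^2p_y\,dy.$$
The ratio $\partial_y^2p_y/p_y$ is a quartic in the standardized variable, with coefficients $O(1+\bar x_i^2)$. On $A$, each fixed moment of $p_y/p_0$ is bounded for $|y|\le\eta$. So on $A$ each coordinate contributes a $\chi^2$-divergence $O(\eta^4\log^4n)$, and
$$\mathbb E_\nu[W^2\mathbf 1_A]\le\exp(Cn\eta^4\log^4n)-1=O(\beta^2\log^4n)=O(\beta).$$
Lemma 5.2 gives $\ell\ge cn^{1/2-2b}$.

**Unknown weights.** Take $k=\lceil n^{1/(2b+1)}\rceil$, $\eta=c_0k^{-b}$, $\mu\equiv0$ and $\log\sigma_u=\eta\sum_lu_l\psi_l\in\mathcal H(b,L)$. Let $X\sim P_0$ and $Y=\sigma_uX$. Given $Y$, draw $u'$ from the posterior distribution, independently of $u$, and put $X'=Y/\sigma_{u'}$. Then $(Y,X')$ and $(Y,X)$ have the same law. Applying (5.3) for each $u$ gives
$$\mathbb E\big[m(X)|\phi^*(X)-\phi(Y)|+m(X')|\phi^*(X')-\phi(Y)|\big]\le C\ell.\tag{5.4}$$

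Both the log likelihood and (5.1) involve only neighbouring coordinates. Therefore the posterior is a product over $l$ and depends only on $Y_1,\dots,Y_{n_*}$. For the same reason,
$$\Gamma:=\Lambda(X)-\Lambda(X')=\sum_l(u_l-u_l')Z_l,\qquad 2Z_l=\Lambda(e^{-\eta\psi_l}Y)-\Lambda(e^{\eta\psi_l}Y).$$

Given $u$, the variable $2u_lZ_l=\Lambda(X)-\Lambda(e^{2\eta u_l\psi_l}X)$ is a Gaussian quadratic form. Its squared off-diagonal coefficients sum to at least $ch_2^2\eta^2n/k$, so its variance is at least $c\eta^2/k$. Gaussian polynomials of degree two satisfy $\|\cdot\|_4\le3\|\cdot\|$. The Paley–Zygmund inequality thus gives $\mathbb P(|Z_l|\ge c\eta k^{-1/2})\ge c_1$, where $c_1$ is an absolute constant.

Changing $u_l$ changes the precision matrix of $Y$ by $O(\eta\sqrt{n/k})=O(c_0)$ in Frobenius norm. By Pinsker's inequality, $\mathbb E|\mathbb E(u_l\mid Y)|\le Cc_0$. For small $c_0$ it follows that $\mathbb P(u_l\ne u_l'\mid Y)\ge3/8$ outside an event of probability at most $c_1/2$.

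Each event $\{u_l\ne u_l',\ |Z_l|\ge c\eta k^{-1/2}\}$ therefore has probability at least $c$. There are $\asymp k$ such events, so with probability at least $c$, at least $ck$ of them occur. Given $Y$ and the set $\{l:u_l\ne u_l'\}$, the nonzero differences $u_l-u_l'$ have independent uniform signs. A second application of the Paley–Zygmund inequality gives $\mathbb P(\Gamma\ge3y)\ge c$ for some $y\asymp\eta$.

This bound persists after intersecting with $\{|\Lambda'|,|X_{n_*}|\le R\}$ for a large constant $R$. On the intersection, Lemma 5.1 shows that the event $y\le\Lambda(X)-c_n\le2y$ has conditional probability at least $cy$, given $\mathcal G$, $u$ and $u'$. When it occurs, $\Lambda(X')-c_n\le-y$, and the integrand in (5.4) is at least $y(1-\phi)+y\phi=y$. Hence $\ell\ge cy^2\asymp n^{1/(2b+1)-1}$.

For $b\ge1/2$ the third term of (1.1) does not exceed the second. The three bounds together prove part (ii). ∎

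### 5.2 An expansion for Gaussian polynomials

From now on, a *polynomial* is a polynomial in $\xi=(\xi_1,\dots,\xi_n)$ whose degree is bounded independently of $n$. We write $Z=O_*(y)$ if $\|Z\|_p\le C_py$ for every $p<\infty$. A quantity is *negligible* if it is $O(n^{-J})$ for every $J$.

We use the following standard facts (Nourdin and Peccati, 2012, Chapter 2).

- On polynomials, all $\mathcal L_p$ norms with $1\le p<\infty$ are equivalent, with constants that depend only on $p$ and the degree.
- The operator $\mathcal N=\sum_i(\xi_i\partial_i-\partial_i^2)$ multiplies the $j$th Wiener chaos by $j$, and $\mathbb E\langle\nabla P,\nabla F\rangle=\mathbb E[F\,\mathcal NP]$.

In particular, $PP'$ and $\langle\nabla P,\nabla P'\rangle$ have norm at most $C\|P\|\|P'\|$ for polynomials $P,P'$. We also use Esseen's inequalities (see Petrov, 1995). For a random variable $F$ and an integrable $Z\ge0$,
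$$\sup_x|\mathbb P(F\le x)-\Phi(x)|\le C\int_{-n}^n\frac{|\mathbb Ee^{\mathrm itF}-e^{-t^2/2}|}{|t|}\,dt+\frac Cn,\tag{5.5}$$
$$\mathbb E[Z\,\mathbf 1(|F-x|\le y)]\le Cy\int_{-1/y}^{1/y}|\mathbb E[Ze^{\mathrm itF}]|\,dt.\tag{5.6}$$

The next lemma rests on Gaussian integration by parts, in the spirit of Watanabe (1987). It reduces an Edgeworth expansion to the computation of a mean.

**Lemma 5.3.** *Let $Q=\xi^\top A\xi-\operatorname{tr}A$, where $A$ is symmetric with operator norm $O(n^{-1/2})$ and $\mathbb EQ^2=1+O(1/n)$. Let $n^{-1/2}\le\epsilon\le n^{-c}$, and let $F=Q+R$ for a polynomial $R$ with $\|R\|\le C\epsilon$.*

*(i) For every polynomial $P$, every fixed $J$ and $|t|\le n$,*
$$|\mathbb E[Pe^{\mathrm itF}]|\le C\|P\|(1+|t|)^{-J}.$$

*(ii) Suppose that, uniformly for $|u|\le1$,*
$$\frac{\mathbb E[Re^{uQ}]}{\mathbb Ee^{uQ}}=-\frac{u^2}6\,\mathbb EQ^3+O(\beta).\tag{5.7}$$
*Then $\sup_x|\mathbb P(F\le x)-\Phi(x)|\le C(\epsilon^2+\beta)$. Condition (5.7) always holds with $\beta=\epsilon$.*

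*Proof.* (i) The variable $|\nabla Q|^2=4\xi^\top A^2\xi$ has mean $2\mathbb EQ^2$ and standard deviation $O(n^{-1/2})$. Hence $G=|\nabla F|^2$ satisfies $\|1-G/2\|\le C\epsilon$. For a large fixed $J'$, write
$$P=P'G+P(1-G/2)^{J'},\qquad P'=\tfrac12P\sum_{l<J'}(1-G/2)^l.$$
The term $P(1-G/2)^{J'}$ has norm at most $Cn^{-J}\|P\|$. Integration by parts gives
$$\mathrm it\,\mathbb E[P'Ge^{\mathrm itF}]=\mathbb E\big[(P'\mathcal NF-\langle\nabla P',\nabla F\rangle)e^{\mathrm itF}\big].$$
The polynomial on the right has norm at most $C\|P\|$. For $|t|\ge1$, repeat this step $J$ times. For $|t|<1$ the claim is trivial.

(ii) Let $w$ be purely imaginary, or real with $|w|\le1$. If $P$ lies in the $j$th chaos with $j\ge1$, then
$$\mathbb E[Pe^{wQ}]=\frac{2w}j\,\mathbb E\big[\langle\nabla P,A\xi\rangle e^{wQ}\big].$$
By the product formula, $\langle\nabla P,A\xi\rangle$ is a sum of two terms. The first is $\operatorname{tr}(A\nabla^2P)$. It lies in chaos $j-2$, vanishes if $j=1$, and has norm at most $C\|P\|$. The second lies in chaos $j$. Up to the factor $j$, it is obtained by applying $A$ to one argument of the kernel of $P$, so its norm is at most $Cn^{-1/2}\|P\|$.

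By induction on the degree there are a function $p(w)=\sum_lp_lw^l$ and polynomials $R_l$ such that
$$\mathbb E[Re^{wQ}]=p(w)\,\mathbb Ee^{wQ}+\sum_lw^l\,\mathbb E[R_le^{wQ}],\qquad\|R_l\|\le C\epsilon n^{-1/2}\le C\epsilon^2.\tag{5.8}$$
Both sums have a bounded number of terms.

Put $\kappa=\mathbb EQ^3=O(n^{-1/2})$. For real $|u|\le1$ we have $\mathbb Ee^{uQ}\ge1$ and $\mathbb Ee^{2uQ}\le C$. By the Cauchy–Schwarz inequality, (5.7) therefore holds with $\beta=\epsilon$. In general, (5.7) and (5.8) show that $p(u)+\kappa u^2/6=O(\epsilon^2+\beta)$ on $[-1,1]$. The same bound then holds for each of its coefficients.

Taylor's formula gives
$$\mathbb Ee^{\mathrm itF}=\mathbb Ee^{\mathrm itQ}+\mathrm it\,\mathbb E[Re^{\mathrm itQ}]-t^2\int_0^1(1-y)\,\mathbb E[R^2e^{\mathrm it(Q+yR)}]\,dy.$$
Insert (5.8) with $w=\mathrm it$, and apply (i) to all remainders. For $|t|\le n$ we obtain
$$\mathbb Ee^{\mathrm itF}=(1+\mathrm i\kappa t^3/6)\,\mathbb Ee^{\mathrm itQ}+O\big((\epsilon^2+\beta)|t|(1+|t|)^{-3}\big).$$

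For $|t|\le n^{1/8}$, diagonalizing $A$ gives
$$\log\mathbb Ee^{\mathrm itQ}=-t^2/2-\mathrm i\kappa t^3/6+O\big((t^2+t^4)/n\big).$$
For $n^{1/8}<|t|\le n$, apply (i) to $Q$ with a large $J$. In both ranges,
$$(1+\mathrm i\kappa t^3/6)\,\mathbb Ee^{\mathrm itQ}=e^{-t^2/2}+O\big(n^{-1}|t|(1+|t|)^{-3}\big).$$
The claim now follows from (5.5). ∎

### 5.3 Proof of Lemma 4.1

We prove the lemma uniformly for $r_1,r_2$ in any compact subset of the interior of the truncation interval. We also show that $\hat r_j$ differs from a polynomial by $O_*(n^{-3})$.

Fix $j$, and let $N$ be the length of the $j$th stretch. Put
$$q=n/k,\quad\gamma=(1-r_j^2)^{-1},\quad\sigma_i=\sigma(t_i),\quad\varrho_i=\sigma_{i-1}/\sigma_i,\quad S_i=X_i^2/\gamma-1.$$
Since $|1-\varrho_i|\le Cn^{-\min(b,1)}$, definition (4.1) gives
$$k^{-2a}+(1-\varrho_i)^2\le C\epsilon^2n^{-1/2},\qquad k^{-b}+q^{-1/2}\le C\epsilon,\qquad1+q\epsilon^2n^{-1/2}\le C\epsilon\sqrt q.\tag{5.9}$$

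Replacing $X_i$ by $\sum_{l<\log^2n}r_j^l\xi_{i-l}$ on the stretch changes each polynomial below by a negligible amount. In moment calculations we may therefore treat $X$ as stationary on the stretch, and a block and its three helpers as mutually independent.

**Step 1: the fits.** At the points where it is used, each fit is a linear combination of the fitted data with weights $O(1/q)$. It reproduces polynomials in $t$ of the chosen degree. Hence the errors of $\hat\mu'$ and $\hat\mu''$ have mean $O(k^{-a})$ and standard deviation $O(q^{-1/2})$.

On the third helper, the residual vector is $e-\Pi e+(I-\Pi)\mu$. Here $e=(\sigma_lX_l)_l$, the projection $\Pi$ has bounded rank, and $(I-\Pi)\mu$ has entries $O(k^{-a})$. Replacing the residuals by $e$ changes $\hat w(t_i)$ by the sum of three terms:

- a quadratic form in $e$ of bounded rank and operator norm $O(1/q)$;
- a linear form in $e$ whose coefficient vector has norm $O(k^{-a}q^{-1/2})$;
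- a constant $O(k^{-2a})$.

By (5.9) the total change is $O_*(\epsilon q^{-1/2})$. Since $\sigma^2\in\mathcal H(b,C)$, we obtain
$$w_i:=\frac{\hat w(t_i)}{\gamma\sigma_i^2}=\sum_l\kappa_{il}(1+S_l)+O_*(\epsilon q^{-1/2}),\qquad|\kappa_{il}|\le\frac Cq,\qquad\sum_l\kappa_{il}=1+O(\epsilon).\tag{5.10}$$
Here the $\kappa_{il}$ are nonrandom, and $l$ runs over the third helper.

For a large fixed $J$, let $\mathcal I(y)=\sum_{l<J}(1-y)^l$, which approximates $1/y$ near $1$. By Taylor expansion, the polynomial $\omega_i=\mathcal I(w_i)$ satisfies
$$\omega_i=\bar\omega_i-\sum_l\kappa_{il}S_l+O_*(\epsilon q^{-1/2}),\tag{5.11}$$
where $\bar\omega_i=1+O(\epsilon)$ is nonrandom. In particular, $\omega_i=1+O_*(\epsilon)$.

**Step 2: numerator and denominator.** Define
$$V_i=\frac{e_i'e_i''+e_{i-1}'e_{i-1}''}{2\gamma\sigma_i^2},\qquad U_i=\frac{e_i'e_{i-1}''}{\gamma\sigma_i^2}-r_jV_i,$$
and put $U=N^{-1}\sum_i\omega_iU_i$ and $V=N^{-1}\sum_i\omega_iV_i$. The independence of a block and its helpers gives
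$$\mathbb E[\omega_iU_i]=\mathbb E\omega_i\,\big\{-\tfrac12r_j(1-\varrho_i)^2+O(k^{-2a})\big\},\qquad\text{so that}\quad\mathbb EU=O(\epsilon^2n^{-1/2}).\tag{5.12}$$

We claim that for every block $B$,
$$\sum_{i\in B}\omega_iU_i=\gamma^{-1}\sum_{i\in B}X_{i-1}\xi_i+O_*(\epsilon\sqrt q),\tag{5.13}$$
$$\sum_{i\in B}\omega_iV_i=c_B+\sum_{i\in B}\Big(S_i-\sum_l\kappa_{il}S_l\Big)+O_*(\epsilon\sqrt q),\tag{5.14}$$
where $c_B=|B|(1+O(\epsilon))$ is nonrandom.

Let $Z_i$ be a fixed centred polynomial function of $(X_{i-1},X_i)$, and let the coefficients $c_i$ depend only on the helpers. The covariances of the $Z_i$ are summable, so $\|\sum_Bc_iZ_i\|\le C\sqrt q\max_i\|c_i\|$.

Now expand the products of residuals in $U_i$ and $V_i$, and use (5.9).

- Terms that contain two fit errors sum to $O_*(qk^{-2a}+1)=O_*(\epsilon\sqrt q)$.
- Terms that contain one fit error have the form above with $c_i=O_*(\epsilon)$.
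- Each term without a fit error is $\omega_i$ times a quadratic function of $(X_{i-1},X_i)$. Split this function into its mean and its centred part. In the centred parts, replacing $\omega_i$ and $\varrho_i$ by $1$ costs $O_*(\epsilon\sqrt q)$, by the same bound.

For $U_i$ the means are $O(\epsilon^2n^{-1/2})$. Then (5.13) follows by summing the identity
$$X_iX_{i-1}-\tfrac12r_j(X_i^2+X_{i-1}^2)=X_{i-1}\xi_i-\tfrac12r_j(X_i^2-X_{i-1}^2),$$
whose last term telescopes. For $V_i$ the means are $(1+\varrho_i^2)/2=1+O(\epsilon)$, and the centred parts sum to $\sum_BS_i+O_*(1)$. Then (5.14) follows from (5.11).

Remainders that belong to blocks more than 15 apart may be treated as independent. Their centred sum is therefore $O_*(\epsilon\sqrt n)$. The $O(k)$ terms of $M_j$ outside the stretch contribute $O_*(\sqrt k)$, and $\sqrt k\le\epsilon\sqrt n$. Using (5.12), we obtain
$$NU=M_j/\gamma+O_*(\epsilon\sqrt n),\qquad N(V-\mathbb EV)=\sum_i\Big(S_i-\sum_l\kappa_{il}S_l\Big)+O_*(\epsilon\sqrt n),\tag{5.15}$$
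and $\mathbb EV=1+O(\epsilon)$. In particular, $U$ and $V-\mathbb EV$ are $O_*(n^{-1/2})$.

**Step 3: cancellation of the ratio bias.** For $l$ in regime $j$, Wick's formula gives
$$\operatorname{Cov}(M_j,X_l^2)=2\gamma\sum_{h\ge0}r_j^{2h+1}=2r_j\gamma^2,\tag{5.16}$$
up to an error that decays geometrically in the distance from $l$ to $\{1,\tau\}$. For $l$ in the other regime the covariance is zero, up to such an error. The value in (5.16) does not depend on $l$. Hence (5.10) and (5.15) yield
$$N^2\operatorname{Cov}(U,V)=2r_j\sum_i\Big(1-\sum_l\kappa_{il}\Big)+O(\epsilon n)=O(\epsilon n).\tag{5.17}$$

**Step 4: conclusion.** Before truncation,
$$\hat r_j-r_j=\frac{\sum_iU_i/w_i}{\sum_iV_i/w_i}.$$
By the moment bounds, $\max_i|w_i-1|$, $|V-1|$ and $|U|$ are at most $\epsilon^{1/2}$, and $\max_i(|U_i|+|V_i|)\le n$, outside an event of negligible probability. Also $|1/y-\mathcal I(y)|=|1-y|^J/|y|$, and $\hat r_j$ is bounded. For large $J$ it follows that
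$$\hat r_j-r_j=U\,\mathcal I(V)+O_*(n^{-3}).$$
This is the required polynomial approximation.

We have $\mathcal I(V)=1+O_*(\epsilon)$ and $1/(\gamma N)=v_j(1+O(k/n))$. So (5.15) gives the second assertion of the lemma. Finally,
$$U\,\mathcal I(V)=U\,\mathcal I(\mathbb EV)+U(V-\mathbb EV)\,\mathcal I'(\mathbb EV)+O_*(n^{-3/2}).$$
By (5.12) and (5.17), the mean of this expression is $O(\epsilon^2n^{-1/2}+\epsilon/n+n^{-3/2})=O(\epsilon^2n^{-1/2})$. ∎

### 5.4 Proof of Theorem 4.1

Write $T=T(r_2-r_1)$. Let $s$, $\lambda$ and $g$ denote the values at the true $(r,\tau)$, and put
$$Q=\lambda_1M_1+\lambda_2M_2,\qquad T_0=\frac{\hat r_2-\hat r_1-(r_2-r_1)}s.$$
The quadratic form $Q$ satisfies the conditions of Lemma 5.3. By Section 5.3, $T_0=Q+O_*(\epsilon)$. Since $|\hat\tau-\tau|/n\le\epsilon^2$, Taylor expansion in $\hat r$ gives
$$T=T_0-T_0\langle\nabla\log s,\hat r-r\rangle+g+O_*(\epsilon^2).\tag{5.18}$$
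Expanding instead to fourth order, and inserting the polynomial approximation of $\hat r$, gives a polynomial $F$ with $T-F=O_*(n^{-2})$. The polynomial $R=F-Q$ has norm $O(\epsilon)$. It remains to verify (5.7) with $\beta=\epsilon^2$.

Let $\langle Q\rangle=\sum_j\lambda_j^2\sum_iX_{i-1}^2$, where the inner sum has the same range as in $M_j$. Then $\langle Q\rangle=1+O_*(n^{-1/2})$. For bounded $u$, let $\mathbb P^u$ be the law of $X$ with parameter $r+u\lambda$. By (5.1),
$$\log\frac{d\mathbb P^u}{d\mathbb P}=uQ-\frac{u^2}2+Z_u,\tag{5.19}$$
where $Z_u$ is a quadratic polynomial with $\|Z_u\|=O(n^{-1/2})$. Every fixed exponential moment of $Q$ and of $Z_u$ is bounded. The likelihood ratio is therefore bounded in $\mathcal L_2$, and it differs from $e^{uQ}/\mathbb Ee^{uQ}$ by $O(n^{-1/2})$ in that norm. Regarding $Q$ as a function of $X$, we conclude that
$$\frac{\mathbb E[Re^{uQ}]}{\mathbb Ee^{uQ}}=\mathbb E^uT-\mathbb E^uQ+O(\epsilon^2).\tag{5.20}$$

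Apply Lemma 4.1 under $\mathbb P^u$. Since $\lambda_2-\lambda_1=s$ and the two martingale sums are uncorrelated,
$$\mathbb E^uT_0=u+O(\epsilon^2),\qquad\mathbb E^u[T_0(\hat r-r)]=(1+u^2)\lambda+O(\epsilon n^{-1/2}).$$
Now (4.2) and (5.18) give $\mathbb E^uT=u-gu^2+O(\epsilon^2)$.

Direct calculation gives
$$\sum_j\frac{N_j\lambda_j^2}{1-r_j^2}=1,\qquad\sum_j\frac{2r_jN_j\lambda_j^3}{(1-r_j^2)^2}=-2g.\tag{5.21}$$
Under $\mathbb P^u$, the conditional mean of $X_i-r_jX_{i-1}$ given the past is $u\lambda_jX_{i-1}$. Hence
$$\mathbb E^uQ=u\,\mathbb E^u\langle Q\rangle=u\sum_j\frac{N_j\lambda_j^2}{1-(r_j+u\lambda_j)^2}+O(1/n)=u-2gu^2+O(1/n).$$
So the right side of (5.20) equals $gu^2+O(\epsilon^2)$.

The coefficient of $u^3$ in the identity $\mathbb E\exp(uQ-u^2\langle Q\rangle/2)=1$ shows that $\mathbb EQ^3=3\,\mathbb E[Q\langle Q\rangle]$. By (5.16) and (5.21) this equals $-6g+O(1/n)$. Thus (5.7) holds with $\beta=\epsilon^2$, and Lemma 5.3 proves the assertion for $F$. It follows for $T$ because $\mathbb P(|T-F|>1/n)$ is negligible. ∎

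### 5.5 Proof of Theorem 4.2

**Power for a nonrandom date.** Let $\hat\tau$ be nonrandom with $|\hat\tau-\tau|\le k$, and fix $(\mu,\sigma)$. We use $P_0$, $P_1$, $\Lambda$ and $c_n$ from Section 5.1. Under $P_0$ we have $r_2-r_1=\delta$. Let $F$ be the polynomial approximation of $T(\delta)$ from Section 5.4, and put $\tilde\phi=\mathbf 1(F>z_n+1/n)$. Then $\mathbb E_0\tilde\phi=\alpha+O(\epsilon^2)$. Since $\mathbb E_0e^{2\Lambda}\le C$, we also have $P_1(T(\delta)>z_n)\ge\mathbb E_1\tilde\phi-C/n$.

By (5.19), Lemma 5.3 applies to $\Lambda/d+d/2$ with $\beta=\epsilon$. Hence $c_n=dz-d^2/2+O(\epsilon)$. Put
$$G=(\Lambda-c_n)/d,\qquad\tilde R=F-z_n-1/n-G.$$
Then $\tilde R$ is a polynomial of norm $O(\epsilon)$, and $\tilde\phi\ne\phi^*$ implies $|G|\le|\tilde R|$. The event $|\tilde R|>1$ contributes a negligible amount to (5.2). Therefore
$$\pi_n-\mathbb E_1\tilde\phi\le C\epsilon^2+C\,\mathbb E_0\big[|G|\,\mathbf 1(|G|\le|\tilde R|)\big].$$

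By (5.6) and Lemma 5.3(i),
$$P_0(|G|\le\epsilon)\le C\epsilon,\qquad\mathbb E_0[\tilde R^4\,\mathbf 1(|G|\le y)]\le Cy\epsilon^4\quad\text{for }y\ge\epsilon.$$
On the event $y/2<|G|\le y$, the integrand $|G|\,\mathbf 1(|G|\le|\tilde R|)$ is at most $8\tilde R^4/y^3$. Summing over $y=2^l\epsilon$ with $l\ge1$ bounds its expectation by $C\epsilon^2(1+\sum_l4^{-l})$. Thus
$$P_1(T(\delta)>z_n)\ge\pi_n-C\epsilon^2.\tag{5.22}$$

**The classical hypothesis.** If $r_1=r_2$, the law of the data does not depend on $\tau$, so we may take $\tau=\hat\tau$. Theorem 4.1 bounds the size by
$$1-\Phi(z+K\epsilon^2)+C\epsilon^2,\tag{5.23}$$
where $C$ does not depend on $K$, $\theta$, $\rho$ or $d$. This is at most $\alpha$ when $K$ is a sufficiently large constant. The power bound is (5.22).

**The relevant hypothesis.** Let $\delta>0$. On windows of length $k$, the functions $\mu$ and $\sigma$ vary by $o(1)$. Outside an event of negligible probability, the averages of $X_i$, $X_i^2$ and $X_iX_{i-1}$ over all such windows are within $k^{-1/4}$ of their means. The sample autocorrelation of $Y$ is then $r_j+o(1)$ on every window inside regime $j$. On every other window it is within $o(1)$ of a convex combination of $r_1$ and $r_2$.

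It follows that the rejection probability is negligible if $|r_2-r_1|\le\delta/2$. It also follows that, at the alternative (A3), the condition $|\mathcal M(\hat\tau)|>3\delta/4$ fails only with negligible probability.

Now let $|r_2-r_1|>\delta/2$. Outside an event of negligible probability, $\hat\tau$ equals the first maximizer $\tilde\tau$ of $|\mathcal M(i)|$ over the admissible $i$ with $|i-\tau|\le k$. The variable $\tilde\tau$ depends only on the $X_i$ with $|i-\tau|\le2k$. For each of its possible values $\tau'$, the statistic $T_{\tau'}(x)$ computed with the date $\tau'$ depends only on the $X_i$ with $|i-\tau|\ge3k$.

The conditional law of $X_{i+k}$ given $X_i$ is normal with variance at least one. Its expected total variation distance from the marginal law is $O(\bar r^k)$. By the Markov property, the joint law of the two groups of variables above is thus within $O(\bar r^k)$ of the product of their laws. Up to a negligible error, for every Borel set $E$,
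$$\mathbb P(T(x)\in E)=\sum_{\tau'}\mathbb P(\tilde\tau=\tau')\,\mathbb P(T_{\tau'}(x)\in E).$$
So Theorem 4.1 and (5.22) remain valid with the estimated date. This proves the power bound.

Finally, let $\delta/2<r_2-r_1\le\delta$. Then $T(\delta)\le T(r_2-r_1)$ and $T(-\delta)\ge T(r_2-r_1)+c\sqrt n$. By Theorem 4.1, the rejection probability is again bounded by (5.23). The case $-\delta\le r_2-r_1<-\delta/2$ is symmetric. ∎

## References

Bickel, P. J., Chibisov, D. M. and van Zwet, W. R. (1981). On efficiency of first and second order. *International Statistical Review* 49, 169–175.

Cattaneo, M. D., Farrell, M. H., Jansson, M. and Masini, R. P. (2024). Higher-order refinements of small bandwidth asymptotics for density-weighted average derivative estimators. arXiv:2301.00277.

Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Annals of Statistics* 34, 169–201.

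Dette, H. and Wied, D. (2016). Detecting relevant changes in time series models. *Journal of the Royal Statistical Society, Series B* 78, 371–394.

Dette, H., Wu, W. and Zhou, Z. (2019). Change point analysis of correlation in non-stationary time series. *Statistica Sinica* 29, 611–643. arXiv:1801.10478.

Gao, J. and Gijbels, I. (2008). Bandwidth selection in nonparametric kernel testing. *Journal of the American Statistical Association* 103, 1584–1594.

Golubev, G. and Härdle, W. (2000). Second order minimax estimation in partial linear models. *Mathematical Methods of Statistics* 9, 160–175.

Hall, P. and Marron, J. S. (1990). On variance estimation in nonparametric regression. *Biometrika* 77, 415–419.

Heinrichs, F. and Mies, F. (2026). Self-normalised change point tests that remain pivotal under non-stationarity. arXiv:2610.39404.

Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Annals of Mathematical Statistics* 41, 783–801.

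Mies, F. (2023). Functional estimation and change detection for nonstationary time series. *Journal of the American Statistical Association* 118, 1011–1022. arXiv:2212.00447.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Nishiyama, Y. and Robinson, P. M. (2000). Edgeworth expansions for semiparametric averaged derivatives. *Econometrica* 68, 931–979.

Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics* 36, 646–664.

Watanabe, S. (1987). Analysis of Wiener functionals (Malliavin calculus) and its applications to heat kernels. *Annals of Probability* 15, 1–39.
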